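\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{\bf A short proof of the tangent-cone characterization of isolated calmness for regularized linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

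\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Nghia, Pham, Vo, and Vu recently characterized the isolated calmness of the solution mapping of a convex regularized linear inverse problem by a tangent-cone condition. We give a short proof of their theorem from the first-order optimality condition and the compactness of the unit sphere. The proof needs neither a rank assumption on the linear operator nor nonnegativity of the regularizer, and it also gives the exact calmness modulus.}

\section{Introduction}\label{sec:intro}

Let $\Phi:\XX\to\YY$ be a linear operator between Euclidean spaces, and let $b_0=\Phi x_0$ be the measurement of an unknown signal $x_0$. When $\Phi$ has a nontrivial kernel, the measurement does not determine the signal. One then selects, among the signals consistent with the data, those that minimize a convex regularizer $R:\XX\to\R$, such as the $\ell_1$ norm or the nuclear norm. Allowing the data to vary leads to the family of problems
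\begin{equation}\label{p:P}
P(b):\qquad \min_{x\in\XX}\quad R(x)\quad\mbox{subject to}\quad \Phi x=b,
\end{equation}
with {\em solution mapping} $S(b):=\argmin\{R(x)\mid \Phi x=b\}$. A basic stability question is whether the solutions of $P(b)$ near $x_0\in S(b_0)$ lie within a constant multiple of $\|b-b_0\|$ from $x_0$. This is the {\em isolated calmness} of $S$ at $b_0$ for $x_0$; see \cite[Section~3.9]{DR14} and Definition~\ref{def:IC} below.

The answer is given by the condition
\begin{equation}\label{con:T}
\Ker\Phi\cap T_{\partial R^*(\Img\Phi^*)}(x_0)=\{0\},
\end{equation}
where $T$ denotes the tangent cone. Nghia, Pham, and Vo \cite[Theorem~3.3]{NPV} introduced \eqref{con:T} to characterize stable recovery by Tikhonov regularization. Nghia, Pham, Vo, and Vu \cite[Theorem~3.8]{NPVV} then proved that it is equivalent to the isolated calmness of $S$, provided that $\Phi$ has full row rank and $R=h\circ K$ with $K$ linear and $h$ nonnegative, continuous, and convex. Their proof, the only one known to us, relies on the radial-cone criterion for solution uniqueness in \cite{FNP} and on a convergence result for perturbed solutions. The latter rests in turn on Fenchel duality, the Lipschitz continuity of the value function, and a property of asymptotic functions from \cite{FNT}.

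Our proof uses none of these tools. It has two ingredients, both of which have precedents. The first is that every solution set $S(b)$ is a slice of the fixed set $M:=\partial R^*(\Img\Phi^*)$. This form of the optimality condition is implicit in \cite{NPV,NPVV}; Yang, Yao, and Zhang \cite[Proposition~2.8]{YYZ} state it explicitly and apply it to Hausdorff Lipschitz stability. The second is the passage to limits of unit vectors. It also appears in \cite{NPV,NPVV}, and it is the device behind the graphical derivative criterion for isolated calmness and the accompanying modulus formula; see \cite{KR92,L96} and \cite[Theorem~4E.1]{DR14}. Our observation is that these two ingredients already suffice. We prove both below and do not invoke that criterion.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item We obtain both implications of \cite[Theorem~3.8]{NPVV} from the single identity
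\begin{equation}\label{eq:key}
\liminf_{\substack{x\to x_0\\ x\in M\setminus\{x_0\}}}\frac{\|\Phi(x-x_0)\|}{\|x-x_0\|}
=\min\big\{\|\Phi w\|\;\big|\; w\in T_M(x_0),\ \|w\|=1\big\}.
\end{equation}
Positivity of the left-hand side is isolated calmness, and positivity of the right-hand side is \eqref{con:T}. The argument covers every linear $\Phi$ and every convex $R:\XX\to\R$, and it identifies the calmness modulus as the reciprocal of \eqref{eq:key}.

\item It is also shown in \cite[Remark~3.7]{NPVV} that the calmness estimate holds for all solutions of $P(b)$, and not just for those near $x_0$. Our proof of the theorem does not need this fact. We recover it by a separate short convexity argument, which gives the existence of these solutions as well.
\end{itemize}

\noindent{\bf Outline of the paper.}
Section~\ref{sec:prelim} fixes the notation and lists the textbook facts that we use. Section~\ref{sec:main} proves the characterization, compares the proof with the original one, and then removes the neighborhood of $x_0$ from the estimate. It ends with a planar example.

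\section{Preliminaries}\label{sec:prelim}

Throughout, $\XX$ and $\YY$ are finite-dimensional Euclidean spaces, $\B_r(x)$ is the closed ball of radius $r$ about $x$, and $\B$ is the closed unit ball. We write $\Ker\Phi$, $\Img\Phi$, and $\Phi^*$ for the kernel, range, and adjoint of $\Phi$, so that $(\Ker\Phi)^\perp=\Img\Phi^*$. We adopt the conventions $\inf\emptyset=\min\emptyset=\infty$, $1/0=\infty$, and $1/\infty=0$.

For a convex function $R:\XX\to\R$, the symbols $\partial R$ and $R^*$ stand for its subdifferential and its Fenchel conjugate. Such a function is continuous \cite[Corollary~10.1.1]{R70} and satisfies
\begin{equation}\label{eq:inv}
v\in\partial R(x)\quad\Longleftrightarrow\quad x\in\partial R^*(v);
\end{equation}
see \cite[Theorem~23.5]{R70}. For any subspace $L\subset\XX$, the subdifferential sum rule \cite[Theorem~23.8]{R70} gives the optimality condition
\begin{equation}\label{eq:opt}
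x\mbox{ minimizes }R\mbox{ over }x+L\quad\Longleftrightarrow\quad \partial R(x)\cap L^\perp\neq\emptyset.
\end{equation}
No other result is quoted in our proofs.

\begin{Definition}[Tangent cone]\label{def:T}
The tangent cone $T_\Omega(x_0)$ to a set $\Omega\subset\XX$ at $x_0\in\Omega$ consists of all $w\in\XX$ for which there are positive numbers $t_k\to0$ and vectors $w_k\to w$ with $x_0+t_kw_k\in\Omega$ for every $k$.
\end{Definition}

For a unit vector $w$, this definition says that
\begin{equation}\label{eq:unit}
w\in T_\Omega(x_0)\quad\Longleftrightarrow\quad
\frac{x_k-x_0}{\|x_k-x_0\|}\to w\ \mbox{ for some sequence } x_k\to x_0\mbox{ in }\Omega\setminus\{x_0\}.
\end{equation}
Indeed, take $x_k:=x_0+t_kw_k$ with $k$ large in one direction, and $t_k:=\|x_k-x_0\|$ in the other.

\section{Isolated calmness of regularized linear inverse problems}\label{sec:main}

In this section, $R:\XX\to\R$ is any convex function and $\Phi:\XX\to\YY$ is any linear operator. This includes the composite setting of \cite{NPVV}. Set
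\[
M:=\partial R^*(\Img\Phi^*)=\bigcup_{v\in\Img\Phi^*}\partial R^*(v).
\]
We first record that $M$ collects the solutions of all the problems \eqref{p:P}; cf.\ \cite[Proposition~2.8]{YYZ}.

\begin{Proposition}[Solution sets as slices]\label{prop:slice}
For every $b\in\YY$, we have $S(b)=\{x\in M\mid \Phi x=b\}$.
\end{Proposition}
\begin{proof}
If $\Phi x=b$, the feasible set of $P(b)$ is $x+\Ker\Phi$. By \eqref{eq:opt}, the point $x$ is optimal exactly when $\partial R(x)$ meets $\Img\Phi^*$. By \eqref{eq:inv}, this means $x\in M$.
\end{proof}

\begin{Definition}[Isolated calmness and its modulus]\label{def:IC}
The mapping $S$ has the {\em isolated calmness property} at $b_0$ for $x_0\in S(b_0)$ if there are $\kappa>0$ and neighborhoods $U$ of $x_0$ and $V$ of $b_0$ such that
\begin{equation}\label{eq:IC}
S(b)\cap U\subset x_0+\kappa\|b-b_0\|\B\quad\mbox{for all}\quad b\in V.
\end{equation}
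The infimum of all such $\kappa$ is the {\em calmness modulus} $\clm S(b_0|x_0)$.
\end{Definition}

We can now prove the main theorem.

\begin{Theorem}[Tangent-cone characterization of isolated calmness]\label{thm:main}
Let $x_0$ be an optimal solution of $P(b_0)$. Then $S$ has the isolated calmness property at $b_0$ for $x_0$ if and only if
\begin{equation}\label{con:main}
\Ker\Phi\cap T_{\partial R^*(\Img\Phi^*)}(x_0)=\{0\}.
\end{equation}
Moreover, $\clm S(b_0|x_0)=1/\sigma$, where $\sigma:=\min\{\|\Phi w\|\mid w\in T_M(x_0),\ \|w\|=1\}$.
\end{Theorem}
\begin{proof}
Put $u(x):=(x-x_0)/\|x-x_0\|$ and let $x\to x_0$ in $M\setminus\{x_0\}$. By \eqref{eq:unit}, the cluster points of $u(x)$ are the unit vectors $w\in T_M(x_0)$. Since the unit sphere is compact and $\Phi$ is continuous, the cluster values of $\|\Phi u(x)\|$ are exactly the corresponding numbers $\|\Phi w\|$. Taking the smallest one gives
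\[
\liminf\|\Phi u(x)\|=\sigma,
\]
which is \eqref{eq:key}; both sides are $\infty$ if $x_0$ is isolated in $M$. As $T_M(x_0)$ is a cone, \eqref{con:main} holds if and only if $\sigma>0$.

By Proposition~\ref{prop:slice}, inclusion \eqref{eq:IC} says that $\|x-x_0\|\le\kappa\|\Phi(x-x_0)\|$ for all $x\in M$ in the neighborhood $U\cap\Phi^{-1}(V)$ of $x_0$. So it holds for some $U$ and $V$ if and only if
\[
\|\Phi u(x)\|\ge 1/\kappa\quad\mbox{for all }x\in M\setminus\{x_0\}\mbox{ near }x_0.
\]
Such a $\kappa$ exists if and only if $\liminf\|\Phi u(x)\|=\sigma$ is positive, and the infimum of these $\kappa$ is $1/\sigma$.
\end{proof}

\begin{Remark}[Comparison with the original proof]\label{rem:compare}
The sufficiency proof in \cite{NPVV} starts from solutions $x_k\in S(b_k)$ that violate the calmness estimate but may lie anywhere in $\XX$. It must therefore show that $x_k\to x_0$. This is done by deducing uniqueness from \cite{FNP} and applying \cite[Proposition~3.6]{NPVV}, which is where duality, asymptotic functions, the rank of $\Phi$, and the sign of $R$ enter. Since \eqref{eq:IC} only concerns points near $x_0$, the whole step can be omitted. In the proof above, convexity is used only through Proposition~\ref{prop:slice}, and uniqueness comes out as a consequence; see Corollary~\ref{cor:global}.
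\end{Remark}

The proof of \cite[Theorem~3.8]{NPVV} is now complete. The omitted step has a by-product of independent interest, namely that one may take $U=\XX$ in \eqref{eq:IC}. We show next that this, too, has a short proof. We use the familiar way of trapping the minimizers of a convex function inside a sphere, as in \cite[Lemma~2]{HP}. Duality is replaced by comparison with a feasible point near $x_0$, a standard idea that is also sketched in a commented-out passage of the source file of \cite{NPVV}.

\begin{Proposition}[Existence and localization of perturbed solutions]\label{prop:loc}
Suppose that $S(b_0)=\{x_0\}$. For every $r>0$ there is $\delta>0$ such that
\[
\emptyset\neq S(b)\subset\B_{2r}(x_0)\quad\mbox{for all}\quad b\in\Img\Phi\cap\B_\delta(b_0).
\]
\end{Proposition}
\begin{proof}
Let $\Sigma:=\{w\in\Ker\Phi\mid\|w\|=r\}$. By uniqueness, the continuous function $(p,w)\mapsto R(p+w)-R(p)$ is positive on the compact set $\{x_0\}\times\Sigma$. Hence it is positive on $\B_\eta(x_0)\times\Sigma$ for some $\eta\in(0,r]$. Fix $p\in\B_\eta(x_0)$. For $w\in\Ker\Phi$ with $\|w\|\ge r$, convexity yields
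\[
R(p+w)-R(p)\ge\frac{\|w\|}{r}\left[R\Big(p+\frac{rw}{\|w\|}\Big)-R(p)\right]>0.
\]
Thus minimizing $R$ over $p+\Ker\Phi$ amounts to minimizing it over the compact set $(p+\Ker\Phi)\cap\B_r(p)$, and so $\emptyset\neq S(\Phi p)\subset\B_r(p)\subset\B_{2r}(x_0)$. Finally, $\Phi$ has a linear right inverse on $\Img\Phi$, so every $b\in\Img\Phi$ close enough to $b_0$ equals $\Phi p$ for some $p\in\B_\eta(x_0)$.
\end{proof}

\begin{Corollary}[Estimate for all perturbed solutions]\label{cor:global}
Let $x_0\in S(b_0)$ satisfy \eqref{con:main}. Then $S(b_0)=\{x_0\}$, and for every $\kappa>1/\sigma$ there is $\delta>0$ such that
\[
S(b)\subset x_0+\kappa\|b-b_0\|\B\quad\mbox{for all}\quad b\in\B_\delta(b_0).
\]
Moreover, $S(b)\neq\emptyset$ for each such $b$ in $\Img\Phi$, and hence for each such $b$ when $\Phi$ has full row rank.
\end{Corollary}
\begin{proof}
Theorem~\ref{thm:main} provides $U$ and $V$ satisfying \eqref{eq:IC}. Taking $b=b_0$ shows that $x_0$ is an isolated point of the convex set $S(b_0)$, so $S(b_0)=\{x_0\}$. Apply Proposition~\ref{prop:loc} with $\B_{2r}(x_0)\subset U$, and shrink $\delta$ so that $\B_\delta(b_0)\subset V$. For $b\in\Img\Phi\cap\B_\delta(b_0)$ we get $\emptyset\neq S(b)=S(b)\cap U$, and \eqref{eq:IC} applies. For $b\notin\Img\Phi$, the set $S(b)$ is empty and the inclusion is trivial.
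\end{proof}

We close with an example in which $M$ and $\sigma$ can be read off directly. Like \cite[Example~3.15]{NPVV}, it shows that uniqueness is weaker than isolated calmness.

\begin{Example}[A wedge and a cusp]
Let $\XX=\R^2$, $\Phi x=x_1$, and $R(x)=\max\{|x_1|,|x_2|^q\}$ with $q\ge1$. Then
\[
S(b)=\{b\}\times\big[-|b|^{1/q},|b|^{1/q}\big]\qquad\mbox{and}\qquad M=\{x\in\R^2\mid |x_2|^q\le|x_1|\},
\]
so $x_0=(0,0)$ is the only solution of $P(0)$. If $q=1$, the set $M$ is a closed cone, $T_M(x_0)=M$, and $\sigma=1/\sqrt2$. The modulus $\sqrt2$ is attained by the solutions $(b,b)$. If $q>1$, the points $(t^q,t)\in M$ with $t\downarrow0$ show that $(0,1)\in\Ker\Phi\cap T_M(x_0)$, and isolated calmness fails.
\end{Example}

\section{Conclusion}

The solution mapping of a regularized linear inverse problem is the inverse of the restriction of $\Phi$ to the set $\partial R^*(\Img\Phi^*)$. Its isolated calmness is therefore a lower bound for $\Phi$ on the chords of this set issuing from $x_0$, and by compactness such a bound can be tested on tangent directions. This proves the characterization of \cite{NPVV} for every finite convex regularizer and every linear operator, together with the exact modulus.

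\begin{thebibliography}{99}

\bibitem{DR14} A.~L. Dontchev and R.~T. Rockafellar. {\em Implicit Functions and Solution Mappings: A View from Variational Analysis}. Springer, New York, second edition, 2014.

\bibitem{FNP} J.~Fadili, T.~T.~A. Nghia, and D.~N. Phan. Solution uniqueness of convex optimization problems via the radial cone. arXiv:2401.10346, 2024.

\bibitem{FNT} J.~Fadili, T.~T.~A. Nghia, and T.~T.~T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444, 2021.

\bibitem{HP} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

\bibitem{KR92} A.~J. King and R.~T. Rockafellar. Sensitivity analysis for nonsmooth generalized equations. {\em Math. Program.}, 55:193--212, 1992.

\bibitem{L96} A.~B. Levy. Implicit multifunction theorems for the sensitivity analysis of variational conditions. {\em Math. Program.}, 74:333--350, 1996.

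\bibitem{NPV} T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

\bibitem{NPVV} T.~T.~A. Nghia, H.~N. Pham, N.~V. Vo, and K.~V.~H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.

\bibitem{R70} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{YYZ} P.~Yang, W.~Yao, and J.~Zhang. A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability. arXiv:2610.17105, 2026.

\end{thebibliography}

\end{document}
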